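\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\hi}{\overline{\pi}}

\title{Search and Statistical Discrimination with Groups of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Norman (2020) construct discriminatory steady states in a search model with two identical groups, choosing the group sizes to fit the construction. We show that under their hypothesis, and also whenever the one-group model has no pure strategy equilibrium, a discriminatory steady state exists for two or more groups of any sizes. The hiring gap has a positive lower bound that does not depend on the population. Under a regularity condition, if the one-group equilibrium is unique, this conclusion holds if and only if that equilibrium is mixed. Under the same regularity condition and their entry rule, replicator dynamics with unemployment pools at their steady states converge from every interior starting point. If the one-group model has no pure equilibrium, every such starting point that is asymmetric leads to discrimination.
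\end{abstract}

\section{Introduction}

Statistical discrimination is \textit{self-fulfilling} when employers' beliefs about a group lead its members to act in ways that confirm those beliefs. In \citet{arrow} and \citet{cl} the action is an investment in skills. In the search model of \citet{gn} it is the decision to take a low tech job. If the qualified members of a group take such jobs, few of them remain unemployed. High tech firms then screen the group harshly, and waiting for a high tech offer does not pay. Since all groups meet the same firms, one group can specialize in waiting and another in accepting.

The main result of \citet[Proposition 6]{gn} starts from a condition that yields a mixed symmetric equilibrium. It lets one group reject all low tech jobs and the other accept them, and then \textit{solves for the group sizes} that leave firms indifferent between sectors. This gives a range of population shares at which discrimination can occur. It does not say whether a given population lies in that range. Nor does it say where the market goes if it leaves the symmetric equilibrium, which Gu and Norman argue informally is fragile. We take up both questions.

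Our main result, Proposition~\ref{main}, removes the restriction on the population. Under the hypothesis of Gu and Norman, there is a discriminatory equilibrium for every number of groups $n\ge2$, every vector of shares, and every choice of which groups are favored. The gap in hiring probabilities is at least a constant that depends on none of these. The same holds whenever the one-group model has no pure equilibrium. The idea is to replace randomization within groups by an ordering of groups. Those at the top reject low tech jobs, those at the bottom accept, and at most one randomizes. Moving the dividing line does the work previously done by changing group sizes.

The remaining results assume a regularity condition. If employers have some chance of learning a worker's type on the job, it holds when separations are rare, and also when a worker drawn from the whole population produces no more than the high tech wage on average. For regular economies with a unique one-group equilibrium, the conclusion of Proposition~\ref{main} holds if and only if that equilibrium is mixed (Proposition~\ref{converse}). If a regular economy satisfies a mild screening condition, we can also list all two-group discriminatory equilibria, together with the shares that support them (Proposition~\ref{exact}). For the numerical example in Section 7.1 of \citet{gn} the list turns out to be empty. We supply another example that confirms their point: the symmetric equilibrium is unique, and yet discrimination is possible, now at all group sizes.

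We then let acceptance behavior adjust by imitation, keeping unemployment pools at their steady states and using the entry rule of Gu and Norman. Every interior path converges to an equilibrium, whatever the number of groups. If the one-group model has no pure equilibrium, any initial difference between groups, however small, ends in a hiring gap no smaller than the constant above (Proposition~\ref{dynamics}).

Several ideas used here come from earlier work, much of it surveyed by \citet{onuchic}. Specialization between interacting groups is the mechanism of \citet{mn}, and \citet{mss} obtain inequality from two-sided search. The question of whether equal treatment is stable goes back to \citet{arrow}. \citet{ckz} find stable discriminatory equilibria in markets guided by ratings, and \citet{ps} give a model of partnerships in which every stable equilibrium discriminates. That labels destabilize mixed equilibria is due to \citet{selten}, and \citet{hk} study the hierarchies that can result. \citet{matsuyama} ranks many identical countries in equilibrium. These papers concern other environments. For the present model, Proposition 6 of \citet{gn} is the strongest earlier result we know of.

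\section{The Baseline Model}

The model and the reduction in Sections \ref{firms} and \ref{workers} are those of \citet{gn}. Time is discrete and the discount factor is $\beta\in(0,1)$. A fraction $\psi\in(0,1)$ of workers are qualified. A low tech job produces $y_l$ with any worker and pays $w_l$. A high tech job pays $w_h>0$ and produces $y_h$ with a qualified worker, but nothing otherwise. Unemployment yields $b<w_l<w_h$. Jobs end with probability $\phi\in(0,1)$ per period. An unqualified high tech employee is, in addition, found out and dismissed with probability $r\in[0,1]$. Each unemployed worker meets one firm per period, and this firm is high tech with an endogenous probability $p$.

\subsection{Firms' Problem}\label{firms}

Let $\rho=\beta(1-\phi)$. Under free entry, a qualified high tech hire, an unqualified high tech hire, and a low tech hire are worth
\[
W_q=\frac{y_h-w_h}{1-\rho},\qquad W_u=\frac{-w_h}{1-\rho(1-r)},\qquad W_l=\frac{y_l-w_l}{1-\rho},
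\]
where $0<W_l<W_q$. A high tech firm sees a signal in $[0,1]$ with distribution $F_q$ or $F_u$, according to the worker's type. On $(0,1)$ the densities are continuous and positive and $f_q/f_u$ is strictly increasing. If a fraction $\pi$ of the unemployed are qualified, a meeting is worth
\[
H(\pi)=\max_{s\in[0,1]}\ \pi[1-F_q(s)]W_q+(1-\pi)[1-F_u(s)]W_u .
\]
The optimal threshold $s(\pi)$ is unique, continuous and nonincreasing, with $s(0)=1$ and $s(1)=0$. By the first order condition it is strictly decreasing where it is interior. The hiring probabilities $A_i(\pi)=1-F_i(s(\pi))$ therefore have the following properties.
\begin{itemize}
\item[(A)] $A_u\le A_q$, both are continuous and nondecreasing, and $A_q$ takes each value in $(0,1)$ exactly once. If $A_q(\pi)=A_q(\pi')$, then $A_u(\pi)=A_u(\pi')$.
\end{itemize}

Unqualified workers accept all offers. Qualified workers accept high tech offers, and accept low tech offers with probability $\alpha$. The advantage of meeting a worker as a high tech firm is then
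\[
D(\pi,\alpha)=H(\pi)-(\pi\alpha+1-\pi)W_l .
\]
The function $H$ is convex, nondecreasing and Lipschitz, with $H(0)=0$ and $H(1)=W_q$. Hence $D$ is nonincreasing in $\alpha$ and nondecreasing in $\pi$, strictly so in $\pi$ if $\alpha<1$. There are $0<\lo<\hi<1$ such that $D(\pi,0)$ has the sign of $\pi-\lo$ and $D(\pi,1)$ has the sign of $\pi-\hi$. If $\Delta$ is the expected advantage of the high tech sector, optimal entry requires
\begin{equation}\label{entry}
p\Delta\ \ge\ 0\ \ge\ (1-p)\Delta .
\end{equation}

\subsection{Workers' Problem and Steady States}\label{workers}

An unemployed qualified worker gets a high tech job with probability $pA_q(\pi)$. By Lemma 4 of \citet{gn}, $\alpha$ is optimal if and only if
\begin{equation}\label{opt}
\alpha=1\ \text{ when }\ pA_q(\pi)<Q^*,\qquad \alpha=0\ \text{ when }\ pA_q(\pi)>Q^*,
\end{equation}
where $Q^*=(1-\rho)(w_l-b)/[\rho(w_h-w_l)]>0$. We assume $Q^*<1$, as otherwise accepting is always optimal.

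Let $\kappa=\phi/[\phi+(1-\phi)r]\le1$. Flows into and out of employment balance when $G(\pi,\alpha,p)=0$, where
\begin{equation}\label{G}
G(\pi,\alpha,p)=\psi(1-\pi)\bigl[\phi+1-p+p\kappa A_u(\pi)\bigr]-(1-\psi)\pi\bigl[\phi+(1-p)\alpha+pA_q(\pi)\bigr].
\end{equation}
This is the function $G$ of Gu and Norman multiplied by $\phi\psi(1-\pi)$. It is continuous, affine in $p$, and nonincreasing in $\alpha$. It is strictly decreasing in $\pi$ if $A_q$ and $A_u$ are held fixed, and $G(0,\alpha,p)\ge\psi\phi>0>G(1,\alpha,p)$. At $p=1$ it does not depend on $\alpha$, and we write $\widetilde G(\pi)=G(\pi,\alpha,1)$.

\begin{definition}
A baseline equilibrium is a triple $(\pi,\alpha,p)$ that satisfies $G(\pi,\alpha,p)=0$, \eqref{opt}, and \eqref{entry} with $\Delta=D(\pi,\alpha)$. It is pure if $\alpha\in\{0,1\}$ and mixed otherwise. It is strict if $pA_q(\pi)\ne Q^*$.
\end{definition}

\subsection{Regular Economies}

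For given $(\alpha,p)$ the steady state equation may have several solutions. Some of our results use a condition that rules this out.

\begin{definition}
The economy is regular if $r>0$ and $\kappa\psi W_q+(1-\psi)W_u<0$.
\end{definition}

Suppose $r>0$. The economy is regular for all small $\phi$, since $\kappa\to0$ while $W_q$ stays bounded and $W_u\le-w_h$. It is regular for every $\phi$ if $\psi y_h\le w_h$. To see this, note that $x/(1-\beta+\beta x)$ is smaller at $x=\phi$ than at $x=\phi+(1-\phi)r$, which gives $\kappa W_q/|W_u|<(y_h-w_h)/w_h$.

\section{The Model with Many Groups}

There are $n$ observable groups with shares $\lambda^j>0$ that sum to one. A fraction $\psi$ of each group is qualified. Each group has its own $\pi^j$ and $\alpha^j$, while $p$ is common. The advantage of high tech entry has the sign of
\begin{equation}\label{Delta}
\Delta=\sum_{j=1}^n\lambda^j\,\omega(\pi^j,\alpha^j,p)\,D(\pi^j,\alpha^j),
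\end{equation}
where the \textit{weight} $\omega$ is a positive continuous function on $[0,1]^3$. Gu and Norman use \textit{population weights}, $\omega=1$. If firms meet groups in proportion to their numbers among the unemployed, $\omega$ should be the group's unemployment rate,
\begin{equation}\label{urate}
\omega(\pi,\alpha,p)=\frac{\phi\psi}{\phi+(1-p)\alpha+pA_q(\pi)}+\frac{\phi(1-\psi)}{\phi+1-p+p\kappa A_u(\pi)} .
\end{equation}
We allow any weights unless we say otherwise.

\begin{definition}
An equilibrium is a triple $(\bp,\ba,p)$ such that each $(\pi^j,\alpha^j,p)$ satisfies $G=0$ and \eqref{opt}, and \eqref{entry} holds with $\Delta$ given by \eqref{Delta}. Write $Q^j=pA_q(\pi^j)$. Group $i$ is favored over group $j$ if $Q^i>Q^j$. The equilibrium is discriminatory if some group is favored over another.
\end{definition}

Discrimination thus requires different hiring standards, and not only different beliefs. In a regular economy, acceptance behavior and $p$ determine everything else.

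\begin{lemma}\label{reg}
Suppose the economy is regular.
\begin{enumerate}
\item There is a continuous $\hat\pi:[0,1]^2\to(0,1)$ such that $G(\pi,a,p)$ has the sign of $\hat\pi(a,p)-\pi$. It is nonincreasing in both arguments, strictly decreasing in $a$ if $p<1$, and strictly decreasing in $p$ if $a<1$.
\item Let $Q(a,p)=pA_q(\hat\pi(a,p))$ and $d(a,p)=D(\hat\pi(a,p),a)$. There is $C>0$ such that, for all $p$ and $a<a'$,
\[
0\le \frac{Q(a,p)-Q(a',p)}{a'-a}\le C,\qquad \frac1C\le\frac{d(a,p)-d(a',p)}{a'-a}\le C .
\]
\item For each $\ba\in[0,1]^n$, exactly one $p=P(\ba)$ satisfies \eqref{entry} with $\Delta=\sum_j\lambda^jd(\alpha^j,p)$. The function $P$ is continuous.
\end{enumerate}
\end{lemma}

All proofs are in the appendix. We write $p_1=P(1,\dots,1)$ and $p_0=P(0,\dots,0)$ for the high tech shares when all qualified workers accept and when all reject. They do not depend on the population. When interior, they solve the linear equations $G(\hi,1,p_1)=0$ and $G(\lo,0,p_0)=0$.

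\section{Equilibria with Discrimination}

\subsection{Discrimination in Every Population}

Define $\Pi^*$ by $A_q(\Pi^*)=Q^*$. The hypothesis of Proposition 6 in \citet{gn} is
\begin{equation}\label{GN}
\lo<\Pi^*<\hi\qquad\text{and}\qquad \widetilde G(\Pi^*)<0<G\Bigl(\hi,1,\frac{Q^*}{A_q(\hi)}\Bigr).
\end{equation}

\begin{proposition}\label{main}
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] condition \eqref{GN};
\item[(b)] there is no pure baseline equilibrium;
\item[(c)] the economy is regular, $A_q(\hi)<1$, and there are two strict baseline equilibria.
\end{enumerate}
Then there is $\eta>0$, depending only on the baseline model, with the following property. For every $n\ge2$, all shares and all weights, there is an equilibrium in which at most one group randomizes,
\[
\pi^1\ge\dots\ge\pi^n,\qquad\text{and}\qquad Q^1-Q^n\ge\eta .
\]
\end{proposition}

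Cases (a) and (b) do not require regularity or a small $\phi$. The numbering of groups is arbitrary. Also, by applying the result to two blocs of groups, we can favor any nonempty proper subset of groups over the rest by at least $\eta$. The proof rests on the next lemma, which needs none of (a)--(c).

\begin{lemma}\label{ranked}
For every $n\ge1$, all shares and all weights, there is a \emph{ranked} equilibrium: one in which $\pi^1\ge\dots\ge\pi^n$, $\alpha^1\le\dots\le\alpha^n$, and at most one $\alpha^j$ lies in $(0,1)$.
\end{lemma}

To see the idea, start with everyone accepting low tech jobs. Switch workers to rejecting, first in group 1, then in group 2, and so on, letting pools and entry adjust. Groups that have switched have better pools than the marginal group, and groups that have not switched have worse pools. So once the marginal group is content, every group is. With $n\ge2$, a ranked profile treats all groups alike only if everyone accepts or everyone rejects. If neither is an equilibrium, the switching must stop in between.

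When the baseline equilibrium is unique, there is a converse.

\begin{proposition}\label{converse}
Suppose the economy is regular and has exactly one baseline equilibrium. Then the conclusion of Proposition~\ref{main} holds if and only if this equilibrium is mixed. Moreover, fix the weights and let $n=2$. If the baseline equilibrium is strict with $\alpha=0$, a sufficiently small group is never favored. If it is strict with $\alpha=1$, a sufficiently small group is never disfavored.
\end{proposition}

The reason is that a very large group must behave almost as in a baseline equilibrium. If it already rejects all low tech jobs, a small group cannot obtain a better pool by being more selective.

\subsection{The Exact Set of Group Sizes}

The next result applies whether or not (a)--(c) hold. In a regular economy, let
\[
M=\{(a,p):\ 0\le a\le1,\ \ p_1<p<p_0,\ \ Q(a,p)=Q^*\}.
\]
This set is easy to trace. For each $\pi$ with $A_q(\pi)>Q^*$, set $p=Q^*/A_q(\pi)$, solve the linear equation $G(\pi,a,p)=0$ for $a$, and check the bounds.

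\begin{proposition}\label{exact}
Suppose the economy is regular and $A_q(\hi)<1$.
\begin{enumerate}
\item For any given weights, some population has a discriminatory equilibrium if and only if $M\ne\emptyset$.
\item With two groups, the equilibria that favor group 1 are exactly the following. Take $(a,p)\in M$, and let $(\alpha^1,\alpha^2)$ be
\[
(0,1),\qquad\text{or }\ (0,a)\ \text{ if } d(a,p)<0,\qquad\text{or }\ (a,1)\ \text{ if } d(a,p)>0 .
\]
Set $\pi^j=\hat\pi(\alpha^j,p)$ and $E^j=\omega(\pi^j,\alpha^j,p)\,d(\alpha^j,p)$. This is an equilibrium for the share $\lambda^1=-E^2/(E^1-E^2)\in(0,1)$ and for no other.
\item With population weights, the share that supports $(\alpha^1,\alpha^2)=(0,1)$ is strictly increasing in $p$.
\end{enumerate}
\end{proposition}

Gu and Norman write down the equations for all three forms. Their existence proof covers the first form, for $p$ near a mixed baseline equilibrium. Part 3 gives their monotonicity claim under an explicit condition and over the whole range of $p$.

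\section{The Fragility of Equal Treatment}

We now ask which equilibria are reached. Interpret $\alpha^j$ as the fraction of qualified workers in group $j$ whose rule is to accept low tech jobs, and let the better rule spread within the group by imitation. We use the replicator equation of \citet{tj}, measuring the incentive to accept by $Q^*-Q^j$:
\begin{equation}\label{rep}
\dot\alpha^j=\alpha^j(1-\alpha^j)\bigl[Q^*-Q(\alpha^j,p)\bigr],\qquad \ba(0)\in(0,1)^n .
\end{equation}
Rules are taken to change slowly relative to job flows, so each pool is at its steady state $\hat\pi(\alpha^j,p)$. With population weights, entry gives $p=P(\ba)$. In log odds the right side of \eqref{rep} is then continuous and bounded, so solutions exist for all $t\ge0$ and stay interior. The result covers every solution.

\begin{proposition}\label{dynamics}
Consider a regular economy with population weights and any number of groups of any sizes.
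\begin{enumerate}
\item Every solution of \eqref{rep} converges to an equilibrium.
\item Suppose there is no pure baseline equilibrium, as is the case under \eqref{GN}. Number the groups so that $\alpha^1(0)\le\dots\le\alpha^n(0)$. If $\alpha^1(0)<\alpha^n(0)$, the limit satisfies $Q^1\ge\dots\ge Q^n$ and $Q^1-Q^n\ge\eta$, where $\eta>0$ depends only on the baseline model.
\item If $(\pi,\alpha,p)$ is a strict baseline equilibrium, every solution that starts close enough to $(\alpha,\dots,\alpha)$ converges to it.
\end{enumerate}
\end{proposition}

Leave aside the borderline case of a pure equilibrium with indifferent workers. Then every asymmetric start leads to discrimination if and only if there is no pure baseline equilibrium.

The mechanism is that a more selective group has a better pool, and hence a weaker incentive to accept, whatever $p$ is. Differences in log odds between groups therefore never shrink. The groups can come together only where everyone accepts or everyone rejects, and without a pure equilibrium the market cannot settle at either point. Convergence takes more work, because $Q(a,p)$ need not be monotone in $p$ and equilibria need not be isolated.

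\section{Numerical Examples}

As in \citet{gn}, let $f_q(\theta)=2\theta$, $f_u(\theta)=2(1-\theta)$, $W_q=1$ and $W_u=-1$. Then $A_q(\pi)=\pi(2-\pi)$ and $A_u(\pi)=H(\pi)=\pi^2$. All three economies below are regular and have $A_q(\hi)<1$. The calculations for the first two are in Appendix~\ref{appB}.

\subsection{Example 1: A Unique Mixed Equilibrium}

Let $\beta=10/11$, $\phi=0.01$, $r=1$, $\psi=0.9$, $y_h=1.1$, $w_h=1$, $y_l=0.925$, $w_l=0.9$ and $b=0.3$. Condition \eqref{GN} holds and the baseline equilibrium is unique. Every population with $n\ge2$ has a discriminatory equilibrium. With population weights, every asymmetric solution of \eqref{rep} converges to one.

\subsection{Example 2: A Unique Pure Equilibrium}

Take the parameters of Sections 5.1 and 7.1 of \citet{gn}: $\beta=0.9$, $\phi=0.06$, $r=0.75$, $\psi=0.25$, $y_l=0.5$, $w_l=0.495$ and $b=0.2$. Here $M$ is empty, so no population has a discriminatory equilibrium. Their Section 7.1 reports a solution of the two steady state equations with unequal pools, but does not report the acceptance probability it implies. That solution cannot meet all the equilibrium conditions.

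\subsection{Example 3: Multiple Equilibria}

Change Example 2 to $\beta=0.99$ and $\phi=0.08$. Section 5.2 of \citet{gn} shows that there are two strict baseline equilibria. Case (c) of Proposition~\ref{main} then gives discrimination in every population with $n\ge2$.

\section{Discussion: The Entry Condition}

Propositions \ref{main}--\ref{exact} hold for any weights, including the unemployment weights \eqref{urate}. Proposition~\ref{dynamics} uses population weights. With other weights we have not shown that $\ba$ determines $p$, and we do not prove convergence. Differences between groups still persist, however $p$ is selected.

\begin{proposition}\label{persist}
Suppose the economy is regular and has no pure baseline equilibrium, and take any weights. Let $p(t)$ be measurable, and let $\ba(t)$ be locally absolutely continuous and satisfy \eqref{rep} almost everywhere. Suppose \eqref{entry} holds at all times, with $\pi^j=\hat\pi(\alpha^j,p)$ in \eqref{Delta}. If the $\alpha^j(0)$ are not all equal, then
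\[
\liminf_{t\to\infty}\,\bigl[\max_j\alpha^j(t)-\min_j\alpha^j(t)\bigr]>0 .
\]
If in addition $(\ba(t),p(t))$ converges, its limit is a discriminatory equilibrium.
\end{proposition}

\section{Conclusion}

Under the hypothesis of Gu and Norman, or in the absence of a pure baseline equilibrium, group sizes do not limit the scope for discrimination. Any group can be favored, by a margin that does not vanish as it becomes small or large. In regular economies with population weights, the same hypotheses imply that imitation turns every initial asymmetry into discrimination. We have kept wages fixed, and our dynamic results concern slow imitation. They do not cover transition paths with perfect foresight.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{reg}}

\begin{proof}
\textbf{Part 1.} Let $o=\pi/(1-\pi)$, $o_\psi=\psi/(1-\psi)$ and $c=-W_u/W_q$. Regularity gives $\gamma=c-\kappa o_\psi>0$. The function
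\[
h(o)=oA_q(\pi)-cA_u(\pi)=\max_s\ o[1-F_q(s)]-c[1-F_u(s)]
\]
is nondecreasing. Dividing \eqref{G} by $(1-\psi)(1-\pi)$ shows that $G(\pi,a,p)$ has the sign of
\begin{equation}\label{odds}
o_\psi(\phi+1-p)-o[\phi+(1-p)a]-p[h(o)+\gamma A_u(\pi)],
\end{equation}
which is strictly decreasing in $\pi$. So there is a unique root $\hat\pi(a,p)$. It is continuous because its graph is closed, and its monotonicity in $a$ follows from \eqref{odds}.

For monotonicity in $p$, fix $\pi=\hat\pi(a,p)$ and let
\[
R(x)=\frac{\phi+1-x+x\kappa A_u(\pi)}{\phi+(1-x)a+xA_q(\pi)} .
\]
Then $G(\pi,a,x)$ has the sign of $R(x)-R(p)$. As a ratio of positive affine functions, $R$ is constant or strictly monotone on $[0,1]$, and $R(0)\ge1\ge R(1)$. Since $\kappa<1$, it is constant only if $a=1$ and $A_q(\pi)=0$. Hence $\hat\pi(a,p')\le\hat\pi(a,p)$ for $p'>p$, with equality only in that case.

\textbf{Part 2.} Let unprimed and primed variables be evaluated at $\hat\pi(a,p)$ and $\hat\pi(a',p)$. Both make \eqref{odds} zero, so
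\[
[\phi+(1-p)a](o-o')+p(h-h')+p\gamma(A_u-A_u')=(1-p)(a'-a)o' .
\]
Each term on the left is nonnegative. The first gives $\pi-\pi'\le(o-o')/o'\le(a'-a)/\phi$. Optimality of the threshold at $o'$ gives $o'(A_q-A_q')\le c(A_u-A_u')$, so the third term gives $p(A_q-A_q')\le(c/\gamma)(a'-a)$. This is the bound for $Q$. Next,
\[
d(a,p)-d(a',p)=[D(\pi,a)-D(\pi',a)]+\pi'(a'-a)W_l .
\]
The bracket is nonnegative and at most a constant times $\pi-\pi'$, and $\hat\pi$ has a positive minimum. The bounds for $d$ follow.

\textbf{Part 3.} The sum $\Delta$ is continuous and nonincreasing in $p$, so some $p$ satisfies \eqref{entry}. If $p<p'$ both do, then $\Delta=0$ at both. This is impossible if some $\alpha^j<1$, as $\Delta$ is then strictly decreasing. If all $\alpha^j=1$, it gives $\hat\pi(1,p)=\hat\pi(1,p')=\hi$. By the proof of Part 1 this requires $A_q(\hi)=0$, which contradicts $H(\hi)=W_l>0$. Finally, $P$ has a closed graph and so is continuous.
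\end{proof}

\subsection{Proof of Lemma~\ref{ranked}}\label{fixedpoint}

\begin{proof}
For later use, we include two parameters, $\varepsilon\in[0,\psi\phi)$ and $\sigma\in\{1,-1\}$. The lemma is the case $\varepsilon=0$, $\sigma=1$. Let
\[
X=\{\bp\in[0,1]^n:\pi^1\ge\dots\ge\pi^n\},\qquad \alpha^j(z)=\min\{1,\max\{0,j-z\}\}\quad\text{for } z\in[0,n].
\]
The $\alpha^j(z)$ are nondecreasing in $j$, and at most one is interior. Given $(\bp,p,z)\in X\times[0,1]\times[0,n]$, put $g^j=G(\pi^j,\alpha^j(z),p)-\varepsilon$, define $\Delta$ by \eqref{Delta}, and let
\[
B=\operatorname{conv}\{Q^k-Q^*:\ k\in\{1,\dots,n\},\ k-1\le z\le k\}.
\]
Map $(\bp,p,z)$ to the set of points
\[
\bigl(\operatorname{proj}_X(\bp+g),\ \operatorname{proj}_{[0,1]}(p+\Delta),\ \operatorname{proj}_{[0,n]}(z+\sigma v)\bigr),\qquad v\in B,
\]
where $\operatorname{proj}$ denotes the nearest point. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. Fix one, with its associated $v\in B$. The second coordinate gives \eqref{entry}.

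\textbf{Steady state.} The first coordinate gives $g\cdot(\bp'-\bp)\le0$ for all $\bp'\in X$. Let $i,\dots,k$ be a maximal block of groups with the same $\pi^j$. Since $G$ is nonincreasing in $\alpha$, we have $g^i\ge\dots\ge g^k$. If $g^i>0$, then $\pi^i<1$, and raising $\pi^i$ slightly stays in $X$ and violates the inequality. If $g^k<0$, then $\pi^k>0$, and lowering $\pi^k$ slightly does the same. Hence $g=0$, that is, $G(\pi^j,\alpha^j(z),p)=\varepsilon$ for all $j$.

\textbf{Workers.} Suppose that $\sigma=1$ or that $0<z<n$. The third coordinate then gives $v\ge0$ if $z>0$, and $v\le0$ if $z<n$. Recall that $Q^1\ge\dots\ge Q^n$.

If $\alpha^j(z)<1$, then $z>j-1\ge0$, so $v\ge0$. Thus $Q^k\ge Q^*$ for some $k\ge z$. As $k\ge j$, we get $Q^j\ge Q^*$. If $\alpha^j(z)>0$, then $z<j\le n$, so $v\le0$. Thus $Q^k\le Q^*$ for some $k\le z+1$. As $k\le j$, we get $Q^j\le Q^*$. This is \eqref{opt}.
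\end{proof}

\subsection{Proof of Proposition~\ref{main}}

To get a bound that is free of the population, we keep track of the top and bottom groups only. A \textit{pair} is a point $(p,\pi,\alpha,\pi',\alpha')\in[0,1]^5$ such that $(\pi,\alpha,p)$ and $(\pi',\alpha',p)$ both satisfy $G=0$ and \eqref{opt}, and
\[
\pi\ge\pi',\qquad\alpha\le\alpha',\qquad pD(\pi,\alpha)\ge0\ge(1-p)D(\pi',\alpha').
\]
Its \textit{gap} is $p[A_q(\pi)-A_q(\pi')]\ge0$. Let $S$ be the set of pairs with $\alpha=0$ or $\alpha'=1$. This set is compact and depends only on the baseline model.

Consider an equilibrium in which $\pi^j$ is nonincreasing and $\alpha^j$ is nondecreasing in $j$. Then $D(\pi^j,\alpha^j)$ is nonincreasing in $j$, so by \eqref{entry} groups 1 and $n$ form a pair. If the equilibrium is ranked and $n\ge2$, this pair is in $S$.

\begin{lemma}\label{zerogap}
Suppose a pair has zero gap and does not have $\alpha=\alpha'\in(0,1)$. Then there is a pure baseline equilibrium. If no pure baseline equilibrium has $p<1$, the pair has $p=1$ and $\pi=\pi'$.
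\end{lemma}

\begin{proof}
If $p=0$, then $\alpha'=1$ and $(\pi',1,0)$ is a baseline equilibrium. So let $p>0$. By (A), $A_q$ and $A_u$ take the same values at $\pi$ as at $\pi'$.

If $p=1$, the steady state equation gives $\pi=\pi'$. Then $(\pi,\alpha,1)$ is a baseline equilibrium. If $\alpha<1$, so is $(\pi,0,1)$, because rejecting is optimal and $D(\pi,0)\ge D(\pi,\alpha)\ge0$.

If $0<p<1$ and $\alpha=\alpha'$, then again $\pi=\pi'$. So $D(\pi,\alpha)=0$, and $(\pi,\alpha,p)$ is a pure baseline equilibrium.

If $0<p<1$ and $\alpha<\alpha'$, then $\pi>\pi'$, and \eqref{opt} gives $pA_q(\pi)=Q^*$. By (A), the common value of $A_q$ must be 1, so $p=Q^*$. Since $D(\pi',1)\le D(\pi',\alpha')\le0$, we have $\pi'\le\hi$. The hiring probabilities are thus the same at $\pi'$ and $\hi$, and $G(\hi,1,Q^*)\le G(\pi',\alpha',Q^*)=0$. If $\psi\le\hi$, then $(\psi,1,0)$ is a baseline equilibrium. Otherwise $G(\hi,1,0)>0$, so $G(\hi,1,x)=0$ for some $x\in(0,Q^*]$, and $(\hi,1,x)$ is a baseline equilibrium.
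\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
\textbf{Case (b).} By Lemma~\ref{zerogap} the gap is positive on $S$. Let $\eta$ be its minimum, and apply Lemma~\ref{ranked}.

\medskip
\textbf{Case (a).} We first show that no pure baseline equilibrium has $p<1$. Let $\bar p=Q^*/A_q(\hi)<1$. Since $\kappa A_u\le A_q$,
\[
0<G(\hi,1,\bar p)\le(\psi-\hi)\,[\phi+1-\bar p+\bar pA_q(\hi)],
\]
so $\psi>\hi$. This rules out $p=0$, which would require $\pi=\psi\le\hi$. It also gives $G(\hi,1,0)>0$, so $G(\hi,1,p)>0$ on $[0,\bar p]$ by linearity. An equilibrium with $0<p<1$ and $\alpha=1$ would have $\pi=\hi$ and $p\le\bar p$, so there is none. One with $0<p<1$ and $\alpha=0$ would have $\pi=\lo<\Pi^*$, which violates \eqref{opt}.

Next, if $(\pi,\alpha)$ satisfies \eqref{opt} at $p=1$, then $\lo<\Pi^*<\hi$ gives
\begin{equation}\label{atone}
\pi<\Pi^*\ \Rightarrow\ \alpha=1,\ D(\pi,\alpha)<0;\qquad
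\pi>\Pi^*\ \Rightarrow\ \alpha=0,\ D(\pi,\alpha)>0 .
\end{equation}
There are two possibilities.

Suppose $\widetilde G$ is positive somewhere in $(\Pi^*,1)$. It is negative at both ends, so it has two roots $\pi>\pi'$ in this interval. Their hiring probabilities differ, since otherwise the roots would coincide. Set $p=1$ and $\ba=0$, and give $\pi$ to group 1 and $\pi'$ to all other groups. By \eqref{atone} this is an equilibrium for all shares and weights. Take $\eta=A_q(\pi)-A_q(\pi')$.

Suppose instead that $\widetilde G\le0$ on $[\Pi^*,1]$. Let $S_a$ be the compact set of pairs in $S$ with $D(\pi',\alpha')\le0$. By Lemma~\ref{zerogap}, a pair in $S_a$ with zero gap has $p=1$ and $\pi=\pi'$, so $D(\pi,\alpha)\ge0\ge D(\pi,\alpha')$. By \eqref{atone} this forces $\pi=\Pi^*$, which is not a root of $\widetilde G$. So the gap is bounded below on $S_a$ by some $\eta>0$.

It remains to find a ranked equilibrium whose pair is in $S_a$. Take the fixed point of Section~\ref{fixedpoint} with $\sigma=1$ and $\varepsilon>0$. If it had $p=1$, then $\widetilde G(\pi^j)=\varepsilon>0$ would give $\pi^j<\Pi^*$ for all $j$. By \eqref{atone}, $\Delta<0$, contradicting \eqref{entry}. Hence $p<1$, so $\Delta\le0$ and $D(\pi^n,\alpha^n)\le0$. Let $\varepsilon\to0$ along a sequence on which $(\bp,p,z)$ converges. All the conditions are closed, so the limit is a ranked equilibrium with $D(\pi^n,\alpha^n)\le0$.

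\medskip
\textbf{Case (c).} By Lemma~\ref{reg}, for each $\alpha$ only one $(\pi,p)$ satisfies the baseline steady state and entry conditions. So the two strict equilibria are the only pure ones, and
\[
Q(1,p_1)<Q^*<Q(0,p_0).
\]
Take the fixed point with $\sigma=-1$ and $\varepsilon=0$. If $z=0$, all groups accept, so they have the same pool and $p=p_1$. Then $v<0$, and $z=0$ is not fixed. If $z=n$, then likewise $p=p_0$ and $v>0$, and $z=n$ is not fixed. Hence $0<z<n$ and $v=0$. The fixed point is a ranked equilibrium with $Q^1\ge Q^*\ge Q^n$.

Let $S_c$ be the compact set of pairs in $S$ with $pA_q(\pi)\ge Q^*\ge pA_q(\pi')$. It suffices to show that none has zero gap. Such a pair would have $pA_q(\pi)=pA_q(\pi')=Q^*$. If $p=1$, then $(\pi,0,1)$ is a baseline equilibrium. If $p<1$, then $\pi'\le\hi$, so $0<A_q(\pi')<1$ and $\pi=\pi'$ by (A). It follows that $\alpha=\alpha'\in\{0,1\}$ and $D(\pi,\alpha)=0$. Either way we have a pure baseline equilibrium that is not strict, a contradiction.
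\end{proof}

\subsection{Proof of Proposition~\ref{converse}}

\begin{proof}
If the baseline equilibrium is mixed, case (b) applies. Suppose it has $\alpha=0$. Fix the weights, and consider any sequence of two-group equilibria with $Q^1>Q^2$ and $\lambda^1\to0$. By \eqref{opt}, $\alpha^1\le\alpha^2$. Every limit point of $(\pi^2,\alpha^2,p)$ is a baseline equilibrium, so this triple converges to the unique one. Then $\alpha^1,\alpha^2\to0$, and $Q^1-Q^2\to0$ by Lemma~\ref{reg}. So no uniform $\eta$ exists.

If the baseline equilibrium is strict, then eventually $Q^2>Q^*$. This gives $\alpha^1=\alpha^2=0$ and $Q^1=Q^2$, so there is no such sequence. If the baseline equilibrium has $\alpha=1$, let $\lambda^2\to0$ and argue in the same way from group 1.
\end{proof}

\subsection{Proof of Proposition~\ref{exact}}

\begin{proof}
By Lemma~\ref{reg}, $d$ is nonincreasing in $p$, and $p_1$ and $p_0$ are the only values consistent with entry at $a=1$ and $a=0$. So for $p\in(0,1)$,
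\begin{equation}\label{signs}
d(0,p)>0>d(1,p)\iff p_1<p<p_0 .
\end{equation}

Take a discriminatory equilibrium with any number of groups. Then $0<p<1$, since $Q(a,0)$ and $Q(a,1)$ do not depend on $a$. Let $a'<a''$ be the smallest and largest $\alpha^j$. Since $\Delta=0$ and $d$ is strictly decreasing in $a$, we have $d(a',p)>0>d(a'',p)$. So $p_1<p<p_0$ by \eqref{signs}. Since $a'<1$ and $a''>0$, \eqref{opt} gives $Q(a',p)\ge Q^*\ge Q(a'',p)$. Hence $(a,p)\in M$ for some $a$.

If $n=2$ and $Q^1>Q^2$, then $(\alpha^1,\alpha^2)=(a',a'')$ and at most one group is indifferent. If a group randomizes, take $a$ to be its acceptance probability. The equilibrium thus has one of the three forms, and $\Delta=0$ gives the formula for $\lambda^1$.

Conversely, each listed profile satisfies the steady state equations, and satisfies \eqref{opt} because $Q$ is nonincreasing in $a$. By \eqref{signs} and the stated sign conditions, $E^1>0>E^2$. So \eqref{entry} holds exactly at the stated share. Also $\alpha^1<\alpha^2$, so $\pi^1>\pi^2$. We have $A_q(\pi^1)>0$ because $Q^1\ge Q^*$, and $A_q(\pi^2)<1$ because $E^2<0$ implies $\pi^2<\hi$. By (A), $Q^1>Q^2$. This proves parts 1 and 2.

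For part 3, $\lambda^1/\lambda^2=-d(1,p)/d(0,p)$. The numerator is positive and nondecreasing in $p$, and the denominator is positive and strictly decreasing.
\end{proof}

\subsection{Proof of Proposition~\ref{dynamics}}

\begin{proof}
Write $\alpha^j=L(\ell^j)$, where $L(x)=e^x/(1+e^x)$, $L(-\infty)=0$ and $L(\infty)=1$. Let $\Delta(\ba,p)=\sum_j\lambda^jd(\alpha^j,p)$.

\medskip
\textbf{Step 1: Differences in log odds never shrink.} Given the path $p(t)$, every $\ell^j$ solves the same scalar equation $\dot\ell=Q^*-Q(L(\ell),p(t))$. By Lemma~\ref{reg} its right side is Lipschitz in $\ell$. Groups that start together therefore stay together, and the others keep their order. Merging the former, we may assume $\ell^1<\dots<\ell^n$. For $i<j$,
\[
\dot\ell^j-\dot\ell^i=Q^i-Q^j\ge0 .
\]

\textbf{Step 2: Each $\ell^k$ has a limit in $[-\infty,\infty]$.} Suppose $\ell^k$ does not. Choose a bounded open interval $J$ that it crosses infinitely often in each direction. By Step 1, $\delta^j=\lim_t(\ell^j-\ell^k)$ exists in $[-\infty,\infty]$, and $\delta^j\ne0$ for $j\ne k$. Put
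\[
\tilde\alpha^j(x)=L(x+\delta^j),\qquad \tilde p(x)=P(\tilde\ba(x)).
\]
As $t\to\infty$ through times with $\ell^k(t)\in J$, both $\ba(t)-\tilde\ba(\ell^k(t))$ and $p(t)-\tilde p(\ell^k(t))$ tend to zero. Each $x\in J$ is visited at arbitrarily late times with $\dot\ell^k\ge0$, and at arbitrarily late times with $\dot\ell^k\le0$. Hence
\begin{equation}\label{flat}
Q(L(x),\tilde p(x))=Q^*\qquad\text{for all }x\in J .
\end{equation}
In particular $\tilde p\ge Q^*$ on $J$. Note that $\Delta(\tilde\ba(x),p)$ is strictly decreasing in $x$ for each $p$.

Suppose $\tilde p(x_0)=1$ for some $x_0\in J$. Then $Q(a,1)=Q^*$ for all $a$. Take a nondegenerate compact interval in $J$ strictly to the left of $x_0$. On it, $\Delta(\tilde\ba(x),1)>0$. At all late times at which $\ell^k$ is in this interval, we therefore have $p(t)=1$ and $\dot\ell^k=0$. The interval cannot then be crossed, a contradiction.

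So $0<\tilde p<1$ and $\Delta(\tilde\ba(x),\tilde p(x))=0$ on $J$. Thus $\tilde p$ is continuous and injective on $J$, and $\tilde p(J)$ is an open interval contained in $(Q^*,1)$. The hiring probability in \eqref{flat} is $Q^*/\tilde p(x)\in(0,1)$. By (A) and Lemma~\ref{reg}, $a=L(x)$ is the only solution of $Q(a,\tilde p(x))=Q^*$.

Fix a nondegenerate compact interval $I\subset J$. Since $\tilde\alpha^j(x)\ne L(x)$ for $j\ne k$, compactness gives $\mu>0$ and $T$ such that
\[
|Q^j(t)-Q^k(t)|\ge\mu\quad\text{for all } j\ne k \text{ and } t\in\mathcal T=\{t\ge T:\ell^k(t)\in I\}.
\]
Take $T$ large enough that also $p(t)\in\tilde p(J)$ on $\mathcal T$. Let $\tau(t)$ be the measure of $\mathcal T\cap[T,t]$. Since $|\dot\ell^k|\le1$ and $I$ is crossed infinitely often, $\tau(t)\to\infty$. By Step 1, $|\ell^j(t)-\ell^k(t)|\ge\mu\tau(t)$. So for $j\ne k$, $\delta^j$ is infinite, $\tilde\alpha^j$ is a constant in $\{0,1\}$, and
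\[
|\alpha^j(t)-\tilde\alpha^j|=O(e^{-\mu\tau(t)})\quad\text{on }\mathcal T .
\]

For $t\in\mathcal T$, choose $x\in J$ with $\tilde p(x)=p(t)$. Then $\Delta(\ba(t),p(t))=0=\Delta(\tilde\ba(x),p(t))$. Subtracting and using both bounds on $d$ in Lemma~\ref{reg} gives $|\alpha^k(t)-L(x)|=O(e^{-\mu\tau(t)})$. By \eqref{flat} and the bound on $Q$,
\[
|\dot\ell^k(t)|=\bigl|Q(L(x),p(t))-Q(\alpha^k(t),p(t))\bigr|=O(e^{-\mu\tau(t)}).
\]
Since $\int_{\mathcal T}e^{-\mu\tau(t)}\,dt=1/\mu$, the total distance that $\ell^k$ travels inside $I$ is finite. This contradicts the infinitely many crossings.

\medskip
\textbf{Step 3: The limit is an equilibrium.} By Step 2, $\ba(t)$ converges, and so do $p(t)$ and $\bp(t)$. The steady state and entry conditions pass to the limit. If the limit has $Q^j<Q^*$, then $\dot\ell^j$ has a positive limit and $\alpha^j\to1$. If it has $Q^j>Q^*$, then $\alpha^j\to0$. This gives \eqref{opt} and proves part 1.

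\medskip
\textbf{Step 4: The gap in the limit.} Under the hypotheses of part 2, the limit has $\alpha^1\le\dots\le\alpha^n$ and $\pi^1\ge\dots\ge\pi^n$. So groups 1 and $n$ form a pair. If this pair is not in $S$, both groups randomize and the gap is zero. But then $\alpha^1<\alpha^n$ by Step 1, and Lemma~\ref{zerogap} gives a pure baseline equilibrium, contrary to hypothesis. So the pair is in $S$, and its gap is at least the constant $\eta$ from case (b).

To see that \eqref{GN} suffices, recall from case (a) that a pure baseline equilibrium must have $p=1$. By \eqref{atone} it has $\pi\ge\Pi^*$. In a regular economy, $\widetilde G(\Pi^*)<0$ implies that the only root of $\widetilde G$ lies below $\Pi^*$. So there is no such equilibrium.

\medskip
\textbf{Step 5: Strict equilibria.} Suppose $\alpha=0$ in a strict baseline equilibrium. By continuity there is $\varepsilon>0$ such that $Q^j\ge Q^*+\varepsilon$ for all $j$ whenever $\ba\in[0,\varepsilon]^n$. A solution that starts in this box stays there, with $\dot\ell^j\le-\varepsilon$, so $\ba\to0$. The case $\alpha=1$ is symmetric.
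\end{proof}

\subsection{Proof of Proposition~\ref{persist}}

\begin{proof}
Step 1 above holds for any measurable $p(t)$. Order the groups accordingly, so that $\ell^n(t)-\ell^1(t)\ge\ell^n(0)-\ell^1(0)>0$.

There is $\varepsilon>0$ such that, at any $(\ba,p)$ consistent with entry, $\max_j\alpha^j\le\varepsilon$ implies $Q^j\le Q^*-\varepsilon$ for all $j$. Otherwise, letting $\varepsilon\to0$ would produce a baseline equilibrium with $\alpha=0$. In the same way, after reducing $\varepsilon$, $\min_j\alpha^j\ge1-\varepsilon$ implies $Q^j\ge Q^*+\varepsilon$ for all $j$.

Hence $\alpha^n(t)\ge\varepsilon$ and $\alpha^1(t)\le1-\varepsilon$ for all large $t$. A limit point with $\alpha^1=\alpha^n$ would thus be interior, contradicting the lower bound on $\ell^n-\ell^1$. The last claim follows from Steps 3 and 4, which do not use population weights once the path is known to converge.
\end{proof}

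\section{Calculations for the Numerical Examples}\label{appB}

\subsection{Example 1}

Here $\rho=0.9$, $\kappa=0.01$, $W_l=1/4$ and $Q^*=2/3$. Thus
\[
\lo=\frac{\sqrt{17}-1}{8}\approx0.390,\qquad \Pi^*=1-\frac1{\sqrt3}\approx0.423,\qquad \hi=\frac12,\qquad \frac{Q^*}{A_q(\hi)}=\frac89 .
\]
From \eqref{G}, $\widetilde G(\Pi^*)<0.007-0.028<0$ and $G(1/2,1,8/9)>0.055-0.040>0$. So \eqref{GN} holds. By Proposition~\ref{dynamics} no baseline equilibrium is pure, and by Lemma~\ref{ranked} with $n=1$ a mixed one exists.

A mixed equilibrium has $p=2/[3\pi(2-\pi)]$, and $p<1$ because $\widetilde G(\Pi^*)\ne0$. Entry then gives $\alpha=4\pi+1-1/\pi$, with $\pi\in(\Pi^*,1/2)$. Writing $u=1-p$ and $Y=9(1-\pi)/\pi$, the steady state equation becomes
\[
u(Y-\alpha)+0.01\,Y(1+p\pi^2)=0.01+\tfrac23 .
\]
On $(\Pi^*,1/2)$, with primes denoting derivatives in $\pi$, we have $0<u<1/9$, $u'>1$, $Y-\alpha>8$, $-51<Y'<0$ and $\alpha'<10$. Also $p\pi^2$ is increasing and below $1/4$. The derivative of the left side therefore exceeds $8-61/9-0.01\cdot51\cdot1.25>0$. The baseline equilibrium is unique.

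\subsection{Example 2}

The normalization $W_u=-1$ gives $w_h=0.7885$, so $Q^*<0.183$. We have $\lo\approx0.1647$ and $\hi\approx0.1802$. The two linear equations give $p_1\approx0.6514$ and $p_0\approx0.8707$, in agreement with \citet{gn}. From \eqref{G},
\[
G(0.155,1,0.77)>0.0612-0.0594>0,\qquad G(0.13,1,0.88)>0.0391-0.0385>0 .
\]
By Lemma~\ref{reg}, $\hat\pi(1,p)>0.155$ for $p\le0.77$, and $\hat\pi(1,p)>0.13$ for $p\le0.88$. Therefore
\[
Q(1,p)>0.65\,A_q(0.155)>0.185\ \text{ on }[0.65,0.77],\qquad
Q(1,p)>0.77\,A_q(0.13)>0.187\ \text{ on }[0.77,0.88].
\]
So $Q(a,p)\ge Q(1,p)>Q^*$ for all $a$ and all $p\in(p_1,p_0)$, and $M$ is empty.

\begin{thebibliography}{99}

\bibitem[Arrow(1973)]{arrow} Arrow, K. J. (1973). The theory of discrimination. In O. Ashenfelter and A. Rees (eds.), \textit{Discrimination in Labor Markets}. Princeton University Press.

\bibitem[Che et~al.(2020)]{ckz} Che, Y.-K., K. Kim, and W. Zhong (2020). Statistical discrimination in ratings-guided markets. arXiv:2004.11531.

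\bibitem[Coate and Loury(1993)]{cl} Coate, S. and G. C. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? \textit{American Economic Review} 83, 1220--1240.

\bibitem[Gu and Norman(2020)]{gn} Gu, J. and P. Norman (2020). A search model of statistical discrimination. arXiv:2004.06645.

\bibitem[Herold and Kuzmics(2020)]{hk} Herold, F. and C. Kuzmics (2020). The evolution of taking roles. \textit{Journal of Economic Behavior \& Organization} 174, 38--63.

\bibitem[Mailath et~al.(2000)]{mss} Mailath, G. J., L. Samuelson, and A. Shaked (2000). Endogenous inequality in integrated labor markets with two-sided search. \textit{American Economic Review} 90, 46--72.

\bibitem[Matsuyama(2013)]{matsuyama} Matsuyama, K. (2013). Endogenous ranking and equilibrium Lorenz curve across (ex ante) identical countries. \textit{Econometrica} 81, 2009--2031.

\bibitem[Moro and Norman(2004)]{mn} Moro, A. and P. Norman (2004). A general equilibrium model of statistical discrimination. \textit{Journal of Economic Theory} 114, 1--30.

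\bibitem[Onuchic(2023)]{onuchic} Onuchic, P. (2023). Recent contributions to theories of discrimination. arXiv:2205.05994.

\bibitem[Peski and Szentes(2013)]{ps} Peski, M. and B. Szentes (2013). Spontaneous discrimination. \textit{American Economic Review} 103, 2412--2436.

\bibitem[Selten(1980)]{selten} Selten, R. (1980). A note on evolutionarily stable strategies in asymmetric animal conflicts. \textit{Journal of Theoretical Biology} 84, 93--101.

\bibitem[Taylor and Jonker(1978)]{tj} Taylor, P. D. and L. B. Jonker (1978). Evolutionary stable strategies and game dynamics. \textit{Mathematical Biosciences} 40, 145--156.

\end{thebibliography}

\end{document}
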